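\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{Repeated Balls-into-Bins along Routes:\\ Poisson Traffic Can Build Stretched-Exponential Queues under FIFO with Fixed Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{repeated balls-into-bins} process, every non-empty bin passes on one ball per round. For uniformly random moves, Los and Sauerwald~\cite{LS} determined the order of the maximum load. It agrees with that of the corresponding queueing network with exponential service times. We show that this agreement can break down completely when balls follow routes. In our setting, routes are drawn independently of the state, bins are FIFO queues, and simultaneous arrivals are ordered by a fixed priority among the bins they come from.
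\begin{itemize}
\item There is a constant $c>0$ and, for all large $n$, a network with $n$ bins and Poisson arrivals in which every bin has utilization at most $n^{-c}$, and yet the stationary maximum load is at least $2^{n^c}$ with high probability. With exponential service times, the same network has maximum load $\Oh(1)$. No route visits a bin twice, but the number of routes is stretched-exponential.
\item Consequently, although FIFO routing of unit packets is stable under Poisson traffic, with this tie-breaking rule its mean delay has no bound polynomial in the number of servers, however light the traffic.
\item For $m=n$ balls, it suffices to divert a $\polylog(n)/n$ fraction of the moves through $\polylog(n)$ special bins to make the maximum load grow from $\Oh(\log n)$ to $n^{1/6}$, for a suitable initial configuration. No bin receives more than a $(1+o(1))/n$ share of a ball's visits.
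\end{itemize}
\end{abstract}

\section{Introduction}

We consider processes in which balls (packets, tokens or jobs) move between $n$ bins (links or servers) in synchronous rounds, and each bin forwards at most one ball per round. The basic example is the \emph{repeated balls-into-bins (RBB)} process of Becchetti, Clementi, Natale, Pasquale and Posta~\cite{BCNPP}, where each forwarded ball goes to a uniformly random bin. For $m=n$ balls, they proved that a maximum load of $\Oh(\log n)$ persists for $\poly(n)$ rounds w.h.p.\footnote{That is, with probability $1-n^{-\Omega(1)}$.} Los and Sauerwald~\cite{LS} obtained the tight bound $\Theta(m/n\cdot\log n)$ for $n\le m\le\poly(n)$, as well as tight bounds on the traversal time when bins are FIFO queues. Both papers ask about more general networks.

Both papers also locate the difficulty in the synchronous updates. If bins instead forward balls after exponentially distributed times, the stationary distribution has product form. By a theorem of Kelly~\cite{K}, this remains true for FIFO bins when balls follow arbitrary routes. With Poisson arrivals, the loads are then independent, and a bin of utilization $\lambda<1$ holds at least $a$ balls with probability $\lambda^a$.

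The result of~\cite{LS} says that, for uniform moves, the product form predicts the right order of the maximum load. In packet routing, the product form bounds the mean delay from above on hypercubes and butterflies~\cite{ST}, on arrays and rooted trees~\cite{M96,M97}, and for all memoryless routing rules~\cite{HW}. It had been conjectured to do so for all routes. Harchol-Balter and Wolfe~\cite{HW} found a counterexample (see also~\cite{H}), which leaves the question of how wrong the prediction can be. It is never wrong about stability, since FIFO with unit service is stable whenever all utilizations are below one~\cite{B,BDW}. These stability proofs use fluid limits and give no explicit bound on the loads.

\textbf{Our Results.} We show that the loads need not even be polynomial in $n$. In both theorems bins are FIFO queues, and balls that arrive together are ordered by the index of the bin they come from.

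\begin{thm}\label{thm:open}
There is a constant $c>0$ such that for all sufficiently large $n$ there is a network with $n$ bins and independent Poisson arrivals on at most $2^{\poly(n)}$ routes, with the following properties. No route visits a bin twice, every bin has utilization at most $n^{-c}$, and in the stationary distribution
\[
\Pr\Big[\max_{i\in[n]}x_i\ge 2^{n^c}\Big]\ge 1-n^{-1}.
\]
\end{thm}

With exponential service times, the same network has maximum load $\Oh(1)$ w.h.p.\ and mean delay $\Oh(n)$. With unit service, Little's law gives a mean delay of at least $2^{n^c}/(2n)$. We are not aware of an earlier superpolynomial lower bound for unit-service FIFO networks with Poisson arrivals.

The construction also applies to the closed setting of~\cite{BCNPP,LS}. In \emph{RBB with detours}, some bins are \emph{special} and the others \emph{ordinary}. A ball leaving an ordinary bin moves to a uniformly random ordinary bin. With probability $\varepsilon$, however, it first follows a route through special bins, drawn independently from a fixed distribution.

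\begin{thm}\label{thm:closed}
For all sufficiently large $n$ there is an RBB process with detours, with $m=n$ balls, at most $\polylog(n)$ special bins and $\varepsilon\le\polylog(n)/n$, in which no bin receives more than a $(1+o(1))/n$ long-run share of the visits of a ball. For some initial configuration of maximum load $\Oh(\log n)$, w.h.p.\ the maximum load reaches $n^{1/6}$ within $n^{1/5}$ rounds.
\end{thm}

\textbf{Intuition and Techniques.} An adversary who controls the injection times can build long queues, because a ball's route can be matched to the time at which it travels. Poisson arrivals provide no such correlation, so the network has to create it. Each ball carries a random \emph{label}, namely its route, and the network delays it until the time agrees with the label modulo a huge period.

First, collisions between single balls make a small subnetwork lock into an exact period. This gives \emph{clocks}, and by the Chinese remainder theorem $k$ clocks define a period of length $k^{\Theta(k)}$.

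Second, a bin that receives a batch of about $L$ balls acts as a \emph{gate} of scale $L$. Other balls that arrive while the batch drains all leave at almost the same time. Gates of smaller scales can arrange a Poisson stream into a \emph{train}, in which labels predict arrival times, and a train supplies the batches for gates of the next scale.

If each train were used once, every new scale would multiply the size of the network, and the load would only be polynomial in that size. The key step is to reuse trains. After supplying gates of scale $L$, a train is disturbed only at scale about $L^{0.9}$, and a \emph{constant} number of layers of gates of that scale repairs it. The repair recursion has depth $\Oh(\log\log L)$, so $\polylog(L)$ bins suffice to reach load $L$.

\textbf{Further Related Work.} Under adversarial injections FIFO can be unstable~\cite{AAFLLK}, even at arbitrarily low rates~\cite{BGL}. The idea of regrouping well-timed packets so that they cause congestion again is familiar from these constructions and from the examples in~\cite{LMR}. Oscillations have been exhibited in networks with priorities~\cite{RSV} and with TCP-like sources~\cite{AS}. Burchard, Liebeherr and Ciucu~\cite{BLC} showed that delays of order $h\log h$ occur on paths of $h$ servers in a more general traffic model. Gamarnik and Meyn~\cite{GM} constructed a scheduling policy with a stable fluid model and slowly decaying queue tails.

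\textbf{Organization.} Section~\ref{sec:notation} defines the process. Section~\ref{sec:clocks} constructs the clocks. Section~\ref{sec:amplifier} constructs the rest of the network and analyzes it deterministically. Section~\ref{sec:lower} proves the two theorems, and Section~\ref{sec:conclusions} lists open problems. Standard tools are stated in the appendix.

\section{Notation and Definitions}\label{sec:notation}

A \emph{network} consists of bins $[n]$ and a finite family of \emph{routes}. A route $r$ is a sequence of distinct bins and has a rate $\nu_r>0$. The \emph{utilization} of bin $i$ is $\lambda_i:=\sum_{r\ni i}\nu_r$. The process starts empty.

\begin{framed}
\noindent\underline{Routed RBB Process:}\\
\textsf{Iteration:} In every round $t=1,2,\ldots$
\begin{enumerate}
\item Each ball released in round $t-1$ \emph{arrives} at the next bin of its route, or leaves if there is none. For each route $r$, independently, $\Poi(\nu_r)$ new balls \emph{enter} its first bin. Arriving balls join the back of the queue in increasing order of the index of their previous bin. New balls come last, in random order.
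\item Each non-empty bin \emph{releases} the ball at the front of its queue.
\end{enumerate}
\end{framed}

The \emph{load} $x_i^t$ is the number of balls in bin $i$ between the two steps. A ball that arrives in round $t$ and is released in round $t'$ \emph{waits} $t'-t$ rounds. A \emph{busy period} of a bin is a maximal interval of rounds with positive load. If fewer than $S$ balls arrive in any $S$ consecutive rounds, then all busy periods are shorter than $S$.

We build routes by appending bins. A ball is \emph{ready} in round $t$ if it is released in round $t-1$ from the last bin appended to its route so far.

Throughout, $k$ is a sufficiently large integer, and asymptotic notation refers to $k\to\infty$. Let $p:=k^2$ and fix primes $p_1<\dots<p_{k+1}$ in $[p,2p]$, which exist by the prime number theorem. Define
\[
L_0:=200p^{40},\qquad L_j:=L_0\,p_1\cdots p_j,\qquad H:=(2pL_0)^2,\qquad M:=100p^5 .
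\]
Thus $L_0$, $H$ and $M$ are polynomial in $k$, whereas $\log L_k=(2+o(1))\,k\log k$.

\section{Turnstiles and Clocks}\label{sec:clocks}

In this section we construct a small network whose output has an exact period, although its input is Poisson.

\subsection{Turnstiles}

A \emph{line} is a set of routes of equal rates with a common initial part. We number the bins of this part by \emph{positions} $0,1,2,\ldots$. Position $0$ is the \emph{entry bin}, which no other line uses. A ball released from position $\xi$ in round $z+\xi$ then \emph{holds slot $z$}. So its slot is its entry round plus its waiting time so far. The balls of a line hold distinct slots and keep their order. A bin at a positive position is \emph{private} if no other line uses it. No ball waits in a private bin.

A \emph{turnstile} couples a line of \emph{sweepers} to a line of \emph{passengers}. It has a start $\xi_0\ge1$, a length $h$, an offset $D\ge1$ and a set $O\subseteq\Z$. For each $g\in[D,D+h)\setminus O$, position $\xi=\xi_0+g-D$ of the passenger line and position $\xi+g$ of the sweeper line are one \emph{shared} bin. The other positions in $[\xi_0,\xi_0+h)$ and in $[\xi_0+D-1,\xi_0+D+2h-1)$, respectively, are private.

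A sweeper always reaches a shared bin from a private bin. We give these private bins the smallest indices, so that \emph{sweepers win ties}. This is our only use of the tie-breaking rule.

Slot $z$ is \emph{blocked} if the shared bin at some passenger position $\xi$ releases a sweeper in round $z+\xi$. A sweeper that holds slot $a$ and never waits blocks exactly the slots $a+g$ with $g\in[D,D+h)\setminus O$, in increasing order.

Our first lemma makes no assumption on the slots of the balls.

\begin{lem}\label{lem:wait}
Suppose that at most $K$ balls are in a turnstile at some time during the passage of a given ball. Then its total waiting time there is at most $h+K$ if it is a passenger, and at most $2K$ if it is a sweeper.
\end{lem}
\begin{proof}
The ball waits at most $K$ rounds in the first shared bin. Between two consecutive shared bins, passengers make some number $\delta$ of hops and sweepers make $2\delta$. So the order of two balls changes only when a passenger overtakes a sweeper, which happens at most once per pair.

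Let the ball be released from these two bins in rounds $\sigma$ and $\sigma'$, and let $a$ balls overtake it in between. Let the busy period of the second bin that contains $\sigma'$ start in round $s$. The $\sigma'-s+1$ balls released there during $[s,\sigma']$ left the first bin in distinct rounds, none before $s-2\delta$, and at most $a$ of them after $\sigma$. Hence $\sigma'\le\sigma+2\delta+a$. In the second bin a passenger therefore waits at most $\delta$ rounds, and a sweeper at most $a$ rounds. Summing gives the claim.
\end{proof}

The next lemma describes how a turnstile moves its passengers.

\begin{lem}\label{lem:cut}
Divide the slots of an interval $[z^-,z^+]$ into \emph{open} and \emph{closed} ones, so that no open slot is ever blocked. Suppose that $z^-$ and $z^+$ are open and \emph{vacant}, i.e., held by no passenger at the end of the turnstile.
\begin{enumerate}
\item[(i)] Within the turnstile, no passenger holds or jumps over $z^-$ or $z^+$.
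\item[(ii)] Let $z\le z^+$. If at some position all passengers in $(z^-,z]$ hold open slots, then none of them waits again in the turnstile.
\item[(iii)] If one sweeper blocks all closed slots of the interval in increasing order, then all passengers in the interval end in open slots.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $z$ be a slot that is never blocked. If a passenger arrives at position $\xi$ with slot at most $z$ and leaves with slot at least $z$, then the bin is non-empty in round $z+\xi$. It releases a passenger, which now holds $z$. Repeating the argument shows that $z$ is held at the end.

(ii) Otherwise take the first bin in which one of them waits, and the first of them to wait there, say with slot $y$. As $y$ is not blocked, this bin gives slot $y$ to an earlier passenger, which has therefore waited. By minimality that passenger came from a slot at most $z^-$, contradicting~(i).

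(iii) Directly after a slot is blocked, no passenger holds it. By (i), (ii) and induction over the closed slots $z$, once the sweeper has blocked $z$, all passengers in $(z^-,z]$ hold open slots for the rest of the turnstile.
\end{proof}

\subsection{A Self-Stabilizing Clock}

Fix an integer $P\in[L_0,2pL_0]$ and let $G:=100H$. The \emph{core of period $P$} has four lines, each a single route with positions $0,\ldots,7G$. For each of two colors $0$ and $1$ there is a \emph{frequent} line of rate $k^2/H$ and a \emph{rare} line of rate $1/H$. Every line is the passenger line of two turnstiles:
\begin{itemize}
\item a \emph{short} one, with $\xi_0=1$ and $h=H$, swept by the frequent line of the other color;
\item a \emph{long} one, with $\xi_0=H+1$ and $h=G$, swept by the rare line of the other color.
\end{itemize}
In all of them $O=P\Z$. The offset is $D=2G$ for rare passengers and $D=4G$ for frequent passengers. All remaining positive positions are private. The four turnstiles on any one line occupy disjoint ranges of positions, and a ball is a passenger twice before it is a sweeper twice.

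The rare balls establish a common phase, and the frequent balls maintain it.

\begin{lem}\label{lem:clock}
Let $t_0\ge0$ and $T_*:=\lceil e^{k^{3/2}}\rceil$. With probability $1-e^{-\Omega(k^2)}$, the following holds during $[t_0+100k^2G,\,t_0+T_*]$. All balls leave the core in rounds that are congruent modulo $P$, and each frequent line emits a ball in any $H/5$ consecutive rounds.
\end{lem}
\begin{proof}
Let $J:=[t_0,t_0+2T_*]$. By Lemma~\ref{lem:poisson} and a union bound, with probability $1-e^{-\Omega(k^2)}$:
\begin{enumerate}
\item[(E1)] in every interval of length $S\ge G$ within distance $S$ of $J$, at most $5k^2S/H$ balls enter;
\item[(E2)] in any $H/10$ consecutive rounds of $J$, a ball enters each frequent line.
\end{enumerate}
Assume both. We may suppress all entries after $J$, so that there are finitely many balls.

\medskip\noindent\textbf{Step 1} [Few balls interact]. By Lemma~\ref{lem:wait}, a ball whose stay in the core overlaps the stays of $K'$ balls, including itself, stays at most $9G+7K'$ rounds. Suppose that a ball present during $J$ stays more than $10G$ rounds. As long as possible, pass from the current ball to an overlapping ball that stays more than twice as long. We end with a stay of length $S>10G$ within distance $S$ of $J$. All balls overlapping it entered in an interval of length $3S$ containing it. So (E1) gives $S\le9G+105k^2S/H$, a contradiction.

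It follows from (E1) that at most $K:=10^5k^2$ balls are present during any $100G$ consecutive rounds of $J$. Put $R:=2KP$, and note that $K=o(P)$ and $R=o(H)$. From now on we consider balls entering in $[t_0+20G,t_0+T_*]$.

The \emph{final slot} of a ball is its slot after its two passages as a passenger. By Lemma~\ref{lem:wait}, a ball waits at most $H+2K$ rounds before its long turnstile, at most $G+K$ rounds in it, and at most $4K$ rounds afterwards. This has the following consequence.
\begin{enumerate}
\item[(A)] If the final slot of a ball exceeds that of its predecessor on the line by at least $P$, or it has no predecessor, then it never waits as a sweeper.
\end{enumerate}
Indeed, passengers arrive one at a time and lose ties. So the first time the ball waits as a sweeper, an earlier sweeper lies in the same busy period, which has length at most $K$. Their final slots then differ by at most $5K<P$.

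Given a phase $\phi$, call the slots in $\phi+P\Z$ open. Call a ball \emph{punctual} if its final slot is open and it never waits as a sweeper. Punctual balls block only closed slots.
\begin{enumerate}
\item[(B)] Let a passenger enter the core in round $t$ and reach a turnstile with slot $z$. Suppose that all balls of the sweeper line that entered in $[t-8G,t-G]$ are punctual. Then it waits at most $R$ rounds in this turnstile. It ends in an open slot if, in addition,
\begin{enumerate}
\item[(B1)] a punctual sweeper has a final slot $a$ with $z-a\in[D+R,D+h-R)$, or
\item[(B2)] all passengers reaching the turnstile with slots in $[z-R,z]$ hold open slots.
\end{enumerate}
\end{enumerate}
To see this, note that $t\le z\le t+2H$, and that a sweeper entering in round $t'$ blocks only slots in $[t'+2G,t'+7G]$. Hence no open slot in $[z-R,z+R]$ is blocked. At most $K$ passengers end in this interval, so it contains a vacant open slot on each side of $z$. Now (B) follows from Lemma~\ref{lem:cut}.

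\medskip\noindent\textbf{Step 2} [A common phase appears]. Let $\Gamma$ be the set of integers below $200$ of the form $9a+11b$ with integers $a,b\ge0$. It contains $80,\ldots,199$. Call a round $\tau$ \emph{lucky} if the rare entries in $[\tau-10G,\tau+50G)$ are exactly the following: for each $\gamma\in\Gamma$, one ball of color $\gamma\bmod2$ enters in $\tau+\gamma G/4+[0,H)$. This has probability $\Omega(1)$. So with probability $1-e^{-\Omega(k^2)}$, one of the rounds $\tau=t_0+60Gi$ with $1\le i\le k^2$ is lucky. Fix such a $\tau$, and let $\phi$ be the final slot of the ball $\gamma=0$.

We claim that each ball $\gamma\in\Gamma$ is punctual and has its final slot in $\tau+\gamma G/4+[0,3H]$. By induction, (B) applies to its long turnstile, which gives the stated range. If $\gamma>0$, then $\gamma-9$ or $\gamma-11$ lies in $\Gamma$. That ball has the other color and satisfies (B1), since $z-a$ is within $3H$ of $2.25G$ or $2.75G$. So the final slot is open, as it is for $\gamma=0$ by definition. Any predecessor is punctual or entered before $\tau-10G$, so (A) proves the claim.

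Now take a frequent ball entering in $[\tau+26G,\tau+50G)$. Again (B) applies to its long turnstile. Condition (B1) asks for a final slot of the other rare line in a certain interval of length $G-2R$ inside $[\tau+21G,\tau+47G]$, and the claim provides one. So all these balls have open final slots. By (A) and (E2), every ball entering in $[\tau+27G,\tau+50G)$ is punctual.

\medskip\noindent\textbf{Step 3} [The phase persists]. Let $t\ge\tau+50G$, and assume that all balls entering in $[\tau+27G,t)$ are punctual. Then (B) applies in both turnstiles to all balls entering in $[\tau+35G,t]$. Their final slots thus exceed their entry rounds by at most $3R$. By (E2), consecutive final slots among these balls differ by at most $H/5$ on each frequent line.

Hence (B1) holds in the short turnstile for every ball entering in $[t-G,t]$. This in turn gives (B2) in the long turnstile for the balls entering in round $t$. Their final slots are open, and by (A) they are punctual.

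By induction, all balls entering in $[\tau+27G,t_0+T_*]$ are punctual. A punctual ball with final slot $a$ is released from position $7G$ in round $a+7G$, and the lemma follows.
\end{proof}

\section{From Clocks to Large Loads}\label{sec:amplifier}

The network $\mathcal N_k$ contains one core of period $L_0$, and one of period $qL_0$ for each $q\in\{p_1,\ldots,p_{k+1}\}$. From each core, one frequent line continues as a \emph{clock line} into the rest of the network, which we call the \emph{amplifier}. The clock line of period $L_0$ is the \emph{master}. No ball returns to a core. Every route will visit the bins of the amplifier in the order in which we create them, so the amplifier is acyclic.

In this section we analyze the amplifier on an \emph{ideal input}. This is any input, defined for all rounds in $\Z$, with the following properties.
\begin{enumerate}
\item[(I1)] The balls of a clock line of period $P$ leave their core in distinct rounds that are congruent modulo $P$, with at least one in any $H/2$ consecutive rounds.
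\item[(I2)] For each line and each route that starts in the amplifier, of total rate $\nu$, the number of entries in any interval $I$ differs from $\nu|I|$ by at most $(\nu|I|)^{2/3}+2L_0^{1/3}$.
\end{enumerate}
The order of simultaneous new balls is arbitrary. All bins will have long-run arrival rates below $1/2$. Treating the bins in order of creation, we take for each the minimal solution of its queue recursion~\cite{L}. By induction, its busy periods have bounded length.

\subsection{Aligning and Using the Clocks}

We first send each clock line of period $qL_0$, as passengers, through a turnstile of length $H$ with $O=L_0\Z$, swept by the master. Here and below, the offset is determined by the next unused position of the sweeper line, and its value is irrelevant.

\begin{lem}\label{lem:align}
After these turnstiles, all clock lines still satisfy the congruence and gap conditions of (I1). Moreover, there is $\phi\in\Z$ such that each clock line of period $P$ holds only slots in $\phi+P\Z$.
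\end{lem}
\begin{proof}
Let the master hold slots in $\phi_0+L_0\Z$, and call all slots of this class open. Suppose that, before some position, no sweeper has waited and no passenger has moved past an open slot. Then sweepers are at least $L_0$ apart and passengers at least $(q-1)L_0$ apart. So at this position only a passenger that arrives together with a sweeper waits, and it advances by one from a closed slot. By induction, this holds throughout.

By (I1) and Lemma~\ref{lem:cut}(iii), every passenger ends in the first open slot at or after its initial slot. Thus all passengers of a line are shifted equally, into a class $\phi_q+qL_0\Z$ with $\phi_q\equiv\phi_0\pmod{L_0}$. The Chinese remainder theorem gives $y$ with $y\equiv(\phi_q-\phi_0)/L_0\pmod q$ for all $q$. Take $\phi:=\phi_0+yL_0$.
\end{proof}

For the rest of this section we shift time so that $\phi=0$. This affects only the analysis, and the network does not depend on $\phi$. Let $w_0:=L_0/200$.

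\begin{lem}\label{lem:round}
Consider a clock line of period $P$, a new line of rate $\nu\le L_0/(500P)$, and an integer $a$. Put $d:=a-H-1$. There is a turnstile of length $H$ in which no ball of the clock line waits, and after which each ball of the new line is ready in a window $a+zP+[0,w_0)$ with $z\in\Z$. If the ball entered in round $t$, then
\[
(z-1)P-L_0\le t-d\le zP+L_0 .
\]
\end{lem}
\begin{proof}
Take $\xi_0=1$ and $O=d+P\Z+[0,w_0)$, and call the slots in $O$ open. A passenger ending in slot $y$ is ready in round $y+H+1$. By (I2), balls wait fewer than $L_0$ rounds in the entry bin. Since $\nu(P+w_0+L_0)\le0.0041L_0$, it follows from (I2) that any $P+w_0$ consecutive slots initially contain fewer than $w_0$ passengers.

Suppose that no sweeper has waited before some position, and consider the turnstile truncated there. No open slot has been blocked. Since $\nu<w_0/P$ and waiting times are bounded, there are vacant open slots arbitrarily far in the past. No passenger jumps over such a slot, by Lemma~\ref{lem:cut}(i). So if one window of $O$ has a vacant slot, fewer than $w_0$ passengers can reach the next window, which therefore has one too. Hence every window has a vacant slot, and any $P$ consecutive slots contain fewer than $3w_0$ passengers.

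At the next position, busy periods are thus shorter than $P$ and contain at most one sweeper, which does not wait. By induction, all of this holds for the whole turnstile. By (I1) and Lemma~\ref{lem:cut}(iii), every passenger ends in an open slot. If it ends in window $z$, its initial slot lay after a vacant slot of window $z-1$. This gives the bounds on $t$.
\end{proof}

\subsection{Gates}

A \emph{type} is a pair $(j,q)$ with \emph{level} $0\le j\le k$ and $q\in\{p_{j+1},\ldots,p_{k+1}\}$. Write $L:=L_j$. A \emph{gate} of type $(j,q)$ and \emph{phase} $\psi\in\frac14\Z$ (taken modulo $q$) is a bin with designated balls, its \emph{drivers}. The drivers form one \emph{batch} for each $s\in\psi+q\Z$, such that
\begin{itemize}
\item batch $s$ arrives during $[(s-0.51)L,(s-0.25)L]$, and
\item if the bin received only this batch, it would release the last driver in a round $e_s$ with $|e_s-(s+1)L|\le0.01L$.
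\end{itemize}
In particular, a batch has at most $2L$ balls. A \emph{layer} of type $(j,q)$ consists of $4q$ gates, one of each phase.

\begin{lem}\label{lem:base}
A layer of type $(0,q)$ can be built from $\poly(k)$ new bins without delaying any clock line.
\end{lem}
\begin{proof}
For the gate of phase $\psi$, create $1000$ lines of rate $3/(2000q)$. Apply Lemma~\ref{lem:round} to each, with $P=qL_0$ and $a=(\psi-1/2)L_0$, and let their routes end in the gate. Batch $s$ arrives during $(s-1/2)L_0+[0,w_0)$. By (I2) it has $(3/2+o(1))L_0$ balls, so $|e_s-(s+1)L_0|\le w_0+o(L_0)$.
\end{proof}

The other balls that use a gate are its \emph{passengers}. They are \emph{admissible}, with bound $w\le L/20$, if at most $w$ of them arrive in any $3L$ consecutive rounds, and none arrives during $[(s-0.6)L,(s-0.2)L]$ for any batch $s$.

\begin{lem}\label{lem:gate}
Admissible passengers do not delay the drivers. If a passenger arrives in round $t$, and $s$ is the last batch to arrive before it, then the passenger is next ready in a round of $\max\{t,e_s\}+[0,w+1]$.
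\end{lem}
\begin{proof}
Fewer than $3L$ balls arrive in any $3L$ rounds. So a busy period contains at most $w$ passengers, and drivers of at most one batch $s$. Passengers that precede this batch arrive at least $0.09L>w+1$ rounds before it, so they cannot share a busy period with it. This proves the first claim. A passenger that follows batch $s$ is released after round $e_s$, and from then on it waits only for other passengers of its busy period.
\end{proof}

The next lemma moves balls to prescribed times, provided that their routes predict their arrival times roughly.

\begin{lem}[Steering]\label{lem:steer}
Let $(j,q)$ be a type and $L=L_j$. Suppose that each ball of some family of routes has a \emph{target} $y\in\frac L4\Z$ and an integer $g\in[1,h]$, where $g$ and $y\bmod qL$ are fixed functions of its route. Suppose that it is ready in a round $t$ with
\[
y-gL\le t\le\min\{y,\;y-gL+qL/2\}.
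\]
Suppose also that at most $w$ balls share a target, where $h(w+1)\le L/20$. Then the routes can be extended through $h$ layers of type $(j,q)$, in which the balls are admissible passengers, so that each ball is ready within $L/16$ of its target.
\end{lem}
\begin{proof}
Number the layers $h,h-1,\ldots,1$. A ball skips the layers $f>g$. In layer $f\le g$ it uses the gate of phase $s:=y/L-f$, which its route determines. We claim that it arrives there in a round of
\[
\big[(s-0.01)L,\;\max\{t,(s+0.01)L\}+(g-f)(w+1)\big].
\]
This is clear for $f=g$. Assume it for all balls in layer $f$. The interval lies in $[(s-0.01)L,(s+q/2+0.05)L]$. Different targets at one gate differ by multiples of $qL$, so the passengers are admissible with bound $w$, and the last batch before our ball is $s$. Lemma~\ref{lem:gate} now gives the claim for $f-1$. For $f=0$ it says that the ball is ready in $[y-0.01L,y+0.06L]$.
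\end{proof}

\subsection{Trains}

Fix a type $(j,q)$ with $j\ge1$, and define
\[
i:=\lfloor0.9j\rfloor,\qquad u:=L_i/4,\qquad N:=L_j/L_i,\qquad Q:=4qN,\qquad T:=Qu=qL_j .
\]
Since $j-i\le(i+10)/9$, we have $N\le p^{2(i+10)/9}$. Also $u\ge p^{40+i}$. Hence
\begin{equation}\label{eq:scales}
N\le u^{1/4}=o\big((u/M)^{1/3}\big)\qquad\text{and}\qquad L_0/T\le 1/(qN).
\end{equation}

A \emph{train} of type $(j,q)$ consists of $M$ lines of rate $6/M$, called \emph{lanes}. Each lane has $Q$ routes, with \emph{labels} $0,\ldots,Q-1$. The train is \emph{in order} if its balls are partitioned into \emph{bunches} $B_b$, $b\in\Z$, such that:
\begin{enumerate}
\item[(O1)] the label of a ball determines $b\bmod Q$, through a bijection that does not depend on the input;
\item[(O2)] every ball of $B_b$ is ready within $u/4$ of $bu$;
\item[(O3)] every lane contributes $\big(1\pm\frac1{100N}\big)\frac{6u}{M}$ balls to every bunch.
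\end{enumerate}

\begin{lem}[Creating a train]\label{lem:create}
A new train of type $(j,q)$ can be put in order using $M$ turnstiles and at most $20p^2kM$ layers of levels below $j$, in which its balls are admissible passengers.
\end{lem}
\begin{proof}
We treat each lane separately, with its own layers. First apply Lemma~\ref{lem:round} with the master and $a=0$. A ball that entered in round $t$ is then ready within $L_0/200$ of a \emph{nominal time} $y\in L_0\Z$, where $|y-(t-d)|\le2L_0$.

\medskip\noindent\textbf{Step 1} [Collecting]. Let $L=L_l$, and suppose that all nominal times lie in $L\Z$. Suppose that all balls are ready within $\eta$ of their nominal times, where $0.01L\le\eta\le0.02L$. Send the whole lane through one gate, of integer phase $\psi$, in a new layer of type $(l,q')$. Add $L$ to the nominal times $y$ with $y/L\equiv\psi\pmod{q'}$, and keep the others. If at most $w\le L/20$ balls arrive in any $3L$ rounds, they are admissible. By Lemma~\ref{lem:gate} they are then ready within $\eta+w+1$ of their new nominal times. Doing this for $\psi=1,\ldots,q'-1$ \emph{rounds} every nominal time up to a multiple of $q'L$.

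For $l=0,\ldots,j-2$, we round once with type $(l,p_{l+1})$. For $l=j-1$, we round with type $(l,q)$ and then with type $(l,p_j)$, and perform this pair of roundings $q$ times. No rounding moves past a multiple of $T=p_jqL_{j-1}$. Each pair moves any other nominal time to a strictly larger multiple of $L_j$. So in the end the initial nominal time has been rounded up to a multiple of $T$.

It remains to check the errors. On level $l$ we use at most $8p^2$ layers, and nominal times exceed their initial values by at most $4p^2L$. So the balls arriving within $3L$ rounds entered within $5p^2L$ rounds, and by (I2) we can take $w=L/p^3$. The error bound thus grows from $0.01L$ to at most $0.01L+8p^2(w+1)\le0.02L$. This is below $0.01L_{l+1}$, as the next level requires.

\medskip\noindent\textbf{Step 2} [Counting]. Put a ball with nominal time $zT$ and label $\ell$ into the bunch $b=(z+1)Q+\ell$. This gives (O1). The contribution of a lane to a bunch comes from one route of rate $6/(MQ)$. It contains all entries of this route in an interval of length $T-\Oh(L_0)$, and only entries from an interval of length $T+\Oh(L_0)$. By (I2), its size is
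\[
\frac{6u}{M}\Big(1\pm\Oh\big(L_0/T+(u/M)^{-1/3}\big)\Big),
\]
and \eqref{eq:scales} gives (O3).

\medskip\noindent\textbf{Step 3} [Spreading]. For a ball as in Step 2, define
\[
y_j:=zT,\qquad y_l:=L_l\big(\lfloor bu/L_l\rfloor-1\big)\quad(i<l<j),\qquad y_i:=bu .
\]
For $l=j-1,\ldots,i$, we apply Lemma~\ref{lem:steer} with type $(l,p_{l+1})$, target $y_l$ and
\[
g:=\big\lceil(y_l-y_{l+1}+L_{l+1}/16)/L_l\big\rceil,\qquad h:=12p^2,\qquad w:=7L_l/M .
\]
By induction the ball is ready within $L_{l+1}/16$ of $y_{l+1}$. Together with $y_{l+1}\le bu-L_{l+1}$ and $y_l\ge bu-2L_l$, this gives the required range of the ready round. We have $g\le h$, since $bu-y_{l+1}\le8p^2L_l$. As $L_{l+1}$ divides $T$, the label determines $g$ and $y_l\bmod L_{l+1}$. At most $L_l/u$ bunches share a target, so $w$ is a valid bound by (O3). Finally, $h(w+1)\le L_l/20$.

After the last application the ball is ready within $L_i/16=u/4$ of $bu$, which is (O2).
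\end{proof}

We now come to the central lemma. What matters is that the number of layers in it is an absolute constant.

\begin{lem}[Using and repairing a train]\label{lem:reuse}
A train of type $(j,q)$ that is in order can supply the drivers of one layer of type $(j,q)$. If the passengers of this layer are admissible, then the train can be put in order again using $200$ layers of type $(i,p_{i+1})$, in which its balls are admissible passengers.
\end{lem}
\begin{proof}
Write $b=\beta N+r$ with $0\le r<N$. The $N$ bunches with a given $\beta$ form the batch $s:=\beta/4+1/2$, and go to the gate of phase $s$. As $Q=4qN$, the label determines this gate. Since $Nu=L_j/4$ and $u=o(L_j)$, property (O2) shows that the batch arrives in the required interval.

The bunches of a batch arrive one after the other, spaced $u$ apart, and each has more than $5u$ balls. So the bin is busy from round $\beta Nu+u/4$ until the batch is finished. By (O3), the bunches $0,\ldots,r$ of the batch contain $6(r+1)u\pm0.06u$ balls. Hence the last ball of bunch $r$ is released within $u/2$ of
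\[
(\beta N+6r+6)\,u .
\]
For $r=N-1$ this equals $(s+1)L_j$, so the bins form a layer. By Lemma~\ref{lem:gate}, admissible passengers do not change these times.

Thus bunch $b$ is next ready during $[(b'-8)u,\,b'u]$, where $b':=\beta N+6r+7$. Since $N$ is coprime to $6$, the map $b\mapsto b'$ is a bijection of $\Z$. It commutes with adding $Q$. So after renumbering the bunches by $b'$, properties (O1) and (O3) still hold.

To restore (O2), split the lanes into $100$ equal groups. To each group apply Lemma~\ref{lem:steer} with type $(i,p_{i+1})$, targets $b'u$ and $g=h=2$, noting that $8u=2L_i$. By (O3), at most $w=7u/100$ balls of a group share a target, and $2(w+1)\le L_i/20$. Afterwards each ball is ready within $L_i/16=u/4$ of $b'u$.
\end{proof}

\subsection{Assembling the Amplifier}

We serve a request for a layer of type $(j,q)$ as follows. If $j=0$, we use Lemma~\ref{lem:base}. If $j\ge1$, we take three steps.
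\begin{enumerate}
\item If there is no train of type $(j,q)$ yet, create one by Lemma~\ref{lem:create}.
\item Create the $4q$ bins of the layer, and append them to the routes of the train and of the passengers for which the layer was requested.
\item Repair the train by Lemma~\ref{lem:reuse}.
\end{enumerate}
Steps 1 and 3 request only layers of lower levels, so the recursion terminates. The amplifier consists of the turnstiles of Lemma~\ref{lem:align} and everything created by one request for a layer of type $(k,p_{k+1})$ without passengers. Put
\[
W:=L_k/2\qquad\text{and}\qquad\Delta:=L_{k+1}.
\]

\begin{pro}\label{pro:ideal}
There is an absolute integer constant $C$ such that $\mathcal N_k$ has at most $k^C$ bins and $e^{\Oh(k\log k)}$ routes. No route repeats a bin, and all utilizations are $\Oh(k^{-2})$. On every ideal input:
\begin{enumerate}
\item[(i)] in every round, some bin of the amplifier has load at least $W$;
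\item[(ii)] every bin of the amplifier receives at most $\Delta/4$ balls in any $\Delta$ consecutive rounds.
\end{enumerate}
\end{pro}
\begin{proof}
There are at most $k^2$ trains, and creating them makes $\poly(k)$ requests in total. Apart from the initial request, all others come from repairs. A layer of level $j\ge1$ causes $200$ requests of level $\lfloor0.9j\rfloor$, and this recursion has depth $\Oh(\log k)$. So there are $\poly(k)\cdot200^{\Oh(\log k)}=\poly(k)$ layers, and hence $\poly(k)$ bins and lines. Each line has at most $4\Delta$ routes. Routes visit the bins of the amplifier in order of creation, so they repeat none.

Every line has rate $\Oh(1/p)$. The drivers of a gate have total rate $3/(2q)$. Its passengers come from one lane or from one group under repair. By (O1), such a group is spread evenly over the at least $4p$ gates of the layer. So all utilizations are $\Oh(1/p)$.

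By induction in order of creation, the preceding lemmas show that all layers consist of gates and all their passengers are admissible. For (i), given a round $t$, choose $s\in\frac14\Z$ with $(s-1/4)L_k<t\le sL_k$. In the layer of level $k$, batch $s$ has arrived completely, and it is not finished before round $(s+0.99)L_k$. So its gate has load at least $0.99L_k$.

For (ii), a gate of scale $L$ receives at most $2L$ drivers per batch, with batches $qL\le\Delta$ apart, and at most $L/20$ passengers in any $3L$ rounds. In a turnstile, a clock line brings at most one ball in any $L_0$ rounds. Any other line brings fewer than $3w_0$, by the proof of Lemma~\ref{lem:round}. Entry bins are covered by (I2).
\end{proof}

\section{Lower Bounds on the Maximum Load}\label{sec:lower}

\subsection{Completing the Proof for Poisson Arrivals}

We now compare the real process with an ideal one. If the real loads are small, the amplifier forgets its past one bin at a time, and it ends up with the large load of the ideal process.

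\begin{lem}\label{lem:main}
Consider the process on $\mathcal N_k$, let $t_0\ge0$, and put $t_a:=t_0+a\Delta$. Then
\[
\Pr\Bigg[\bigcup_{a=1}^{k^C+1}\Big\{\max_v x_v^{t_a}\ge W\Big\}\Bigg]\ge1-e^{-\Omega(k^2)} .
\]
\end{lem}
\begin{proof}
Let $v_1,\ldots,v_A$ be the bins of the amplifier in order of creation, so that $A\le k^C$. Let $I:=[t_1-1,t_{A+1}]$. Since $(A+1)\Delta=e^{\Oh(k\log k)}$ and $\Delta>100k^2G$, Lemma~\ref{lem:clock} covers $I$ for each of the $k+2$ cores.

By Lemma~\ref{lem:poisson}, a Poisson variable with mean $\mu$ deviates from it by more than $\mu^{2/3}+L_0^{1/3}$ with probability at most $2\exp(-L_0^{1/6}/4)$. We apply this to all lines, routes and subintervals of $I$, which gives $e^{\Oh(k\log k)}$ events. With probability $1-e^{-\Omega(k^2)}$, no such deviation occurs and all cores behave as in Lemma~\ref{lem:clock}. Assume this.

The input of the amplifier during $I$ then extends to an ideal input. Outside $I$, let each core emit one ball per period on its clock line. Give every other line evenly spaced entries that use its routes in cyclic order. By Proposition~\ref{pro:ideal}(ii), all loads of the ideal process are at most $\Delta/4$.

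Suppose that the real maximum load is below $W\le\Delta/4$ in the rounds $t_1,\ldots,t_A$. We claim that $v_a$ has the same queue in both processes from round $t_{a+1}-1$ to the end of $I$. By induction, it has the same arrivals in both from round $t_a$ on. The copy with the larger load in round $t_a$ keeps a load at least as large as the other. It starts with at most $\Delta/4$ balls and receives at most $\Delta/4$ more before round $t_{a+1}$. So both copies are empty in some round before $t_{a+1}$, and they agree from then on.

Hence the two amplifiers agree in round $t_{A+1}$, and Proposition~\ref{pro:ideal}(i) gives a load of at least $W$ in that round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
By Theorem~\ref{thm:stable}, the process on $\mathcal N_k$ converges to its stationary distribution. Letting $t_0\to\infty$ in Lemma~\ref{lem:main} and using a union bound, the stationary maximum load is at least $W$ with probability at least $1/(2k^C)$.

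Let $c:=1/(3C)$ and $k:=\lfloor n^c\rfloor$. Take $k^{2C}$ disjoint copies of $\mathcal N_k$, and add unused bins to reach $n$ bins. The copies are independent. So with probability at least $1-\exp(-k^C/2)\ge1-n^{-1}$, one of them has a load of at least $W\ge k^{2k}\ge2^{n^c}$. All utilizations are $\Oh(k^{-2})\le n^{-c}$.
\end{proof}

\subsection{RBB with Detours for $m=n$}

We use the ordinary bins as a source of almost Poisson traffic. As in~\cite{BCNPP,LS}, we compare them with a process whose arrivals do not depend on the state. Here that process is the system of M/D/1 queues from~\cite{CP}.

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Choose $k$ with $2k\log k=(0.18+o(1))\log n$. Then $W\ge n^{1/6}$, $(k^C+1)\Delta\le n^{1/5}$ and $e^{-\Omega(k^2)}=n^{-\omega(1)}$. The special bins are those of $\mathcal N_k$, and the other $n_1=n-\Oh(k^C)$ bins are ordinary. Put
\[
\Lambda:=\sum_r\nu_r\le k^C,\qquad\theta:=2-\sqrt2,\qquad\varepsilon:=\frac{\Lambda}{\theta n_1}.
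\]
A detour follows route $r$ with probability $\nu_r/\Lambda$. Between two visits to ordinary bins, a ball visits the special bin $v$ with probability $\lambda_v/(\theta n_1)\le1/n_1$. So no bin has a share above $1/n_1$.

Let $y^t$ be the process on the ordinary bins in which every non-empty bin loses one ball per round, and $\Poi(\theta n_1)$ balls are then allocated uniformly. Its bins are independent, and we start it in its stationary distribution. By Lemma~\ref{lem:md1}, each bin is non-empty with probability $\theta$, and its load has mean $1$ and an exponential tail.

Let $x^t$ denote the real loads of the ordinary bins. The special bins start empty. We obtain $x^0$ from $y^0$ by removing balls, or adding balls evenly, until there are $n$. Then $\E\|x^0-y^0\|_1=\Oh(\sqrt n)$, and $x^0$ has maximum load $\Oh(\log n)$ with probability at least $1-n^{-1}$.

Write $\kappa(x)$ for the number of non-zero entries of $x$. Checking each coordinate gives
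\begin{equation}\label{eq:contract}
\|(x-1)^+-(y-1)^+\|_1+|\kappa(x)-\kappa(y)|\le\|x-y\|_1 .
\end{equation}
Couple the processes by using the same sequence of uniform bins in each round. The number of balls allocated to ordinary bins differs from $\kappa(x^t)$ by $\polylog(n)$ in expectation. In the comparison process it differs from $\kappa(y^t)$ by $\Oh(\sqrt n)$ in expectation. By \eqref{eq:contract}, $\E\|x^t-y^t\|_1$ grows by $\Oh(\sqrt n)$ per round, and therefore
\[
\E\,|\kappa(x^t)-\theta n_1|=\Oh\big((t+1)\sqrt n\big).
\]

Given the past, the number of new detours is $\Bin(\kappa(x^t),\varepsilon)$. By Lemma~\ref{lem:poisson}, its total variation distance from $\Poi(\Lambda)$ is at most $n\varepsilon^2+\varepsilon|\kappa(x^t)-\theta n_1|$. Summing over the first $n^{1/5}$ rounds, we can couple the input of the special bins with the Poisson input of $\mathcal N_k$, except with probability $n^{-1/10}\polylog(n)$.

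Lemma~\ref{lem:main} with $t_0=0$ now gives a load of at least $n^{1/6}$ within $n^{1/5}$ rounds. By averaging, there is a fixed $x^0$ of maximum load $\Oh(\log n)$ for which this fails with probability at most $n^{-1/11}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We showed that synchronous FIFO bins with a fixed tie-breaking order can turn light Poisson traffic into loads of size $2^{n^{\Omega(1)}}$. So the logarithmic bounds for RBB cannot be extended to general routes on the basis of balanced visit frequencies alone.

Several questions remain. We use the tie-breaking rule only inside turnstiles, but we do not know whether Theorem~\ref{thm:open} holds for uniformly random tie-breaking, or in continuous time. Our network needs many routes, and it is open whether polynomially many routes can produce a superpolynomial load. Finally, our constant $c$ is very small, and it would be interesting to determine the largest possible stationary load as a function of $n$.

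\appendix
\section{Tools}

The first lemma collects Bernstein's inequality for Poisson variables and Le Cam's bound.

\begin{lem}\label{lem:poisson}
If $X\sim\Poi(\mu)$ and $a>0$, then
\[
\Pr[|X-\mu|\ge a]\le2\exp\Big(-\frac{a^2}{2(\mu+a)}\Big).
\]
The total variation distance between $\Bin(\kappa,\varepsilon)$ and $\Poi(\mu)$ is at most $\kappa\varepsilon^2+|\kappa\varepsilon-\mu|$.
\end{lem}

The second is the Pollaczek--Khinchine formula for the M/D/1 queue.

\begin{lem}\label{lem:md1}
For $0<\theta<1$, the chain $Y\mapsto(Y-1)^++\Poi(\theta)$ has a stationary distribution with generating function $(1-\theta)(1-z)/(1-ze^{\theta(1-z)})$. This distribution has an exponential tail, satisfies $\Pr[Y>0]=\theta$, and has mean $\theta(2-\theta)/(2(1-\theta))$.
\end{lem}

Finally, we use the stability theorem of Bramson, D'Auria and Walton with the schedule set $\{0,1\}^n$. Their model allows any order among simultaneous arrivals.

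\begin{thm}[Theorem 1 in~\cite{BDW}]\label{thm:stable}
Consider a discrete-time FIFO network with unit service, finitely many fixed routes, and arrivals that are i.i.d.\ over rounds and independent across routes. If all utilizations are below one, then the empty state is positive recurrent and is reached almost surely from every state.
\end{thm}

With Poisson arrivals the empty state has a self-loop, so the process converges to its unique stationary distribution.

\end{document}
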